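\documentclass[onecolumn,nofootinbib,amsmath,amssymb,aps]{revtex4-2}

\usepackage{bm,amsthm}
\usepackage[colorlinks=true,linkcolor=cyan,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\bm{p}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CCS}{\text{CCS}}
\newcommand{\Imin}{I_{\cap}^{\text{min}}}
\newcommand{\Ipm}{I_{\cap}^{\text{PM}}}
\newcommand{\Isx}{I_{\cap}^{\text{sx}}}
\newcommand{\Iccs}{I_{\cap}^{\text{CCS}}}
\newcommand{\Ibroja}{I_{\cap}^{\text{BROJA}}}

\begin{document}

\title{Sharp Bounds on the Negative Atoms of\\ Pointwise Partial Information Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We call a bivariate partial information decomposition (PID) pointwise if its redundancy is the expectation of a fixed function of the joint and marginal probabilities, or densities, of the realized outcome.
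Milzman and Lyzinski found that the unique information of one such PID, $\Ipm$, can diverge to $-\infty$, and asked whether $\Iccs$ avoids its drawbacks.
We determine exactly which simultaneous lower bounds on the four atoms a pointwise PID can guarantee over all finite, or all jointly continuous, systems with finite mutual information.
Every pointwise PID is signed: the infima of its atoms sum to at most $-2$ bits.
Some atom therefore has infimum at most $-1/2$ bit, and an explicit PID keeps every atom at or above that value.
If a pointwise PID is monotone and gives no synergy to conditionally independent predictors, its redundancy has infimum at most $-\log_2(2e)$ bits, which is again sharp.
Finally, on finite systems, and on continuous ones where it is defined, $\Iccs$ has unique information at least $-1$ bit, and its synergy for a conditionally independent predictor is at most $1/e$ nats in absolute value.
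Both constants are optimal.
Our extremal systems have large alphabets and dependent predictors.
\end{abstract}

\maketitle

\section{Introduction}
\label{section:introduction}

A partial information decomposition (PID) splits the information that two predictors carry about a target into redundant, unique and synergistic atoms \cite{WB}.
In network inference, the synergy atom is a natural score for nominating interacting pairs.
For this purpose it matters whether atoms can be negative.
If they cannot, a predictor that is conditionally independent of the target receives no synergy \cite[Prop.~4]{ML}.
If they can, negative unique information may be offset by false synergy.

Milzman and Lyzinski \cite{ML} showed how severe this effect is for the $\Ipm$ PID of Finn and Lizier \cite{FL}.
As a noise-free interaction of Gaussian predictors loses its sensitivity to one predictor, the $\Ipm$ unique information of that predictor tends to $-\infty$ \cite[Cors.~2 and~3]{ML}.
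They closed by asking whether Ince's $\Iccs$ \cite{Ince}, which is also signed, escapes any of these drawbacks.

Both of these PIDs, and the $\Isx$ PID of \cite{MGW}, are computed one outcome at a time from the probabilities of that outcome.
This makes them attractive for local analyses and easy to carry over to densities.
The familiar nonnegative PIDs, such as $\Imin$ \cite{WB} and $\Ibroja$ \cite{BROJA}, are not of this form.
One may thus ask how far the negative finding of \cite{ML} extends.
Could a better pointwise formula be nonnegative?
If not, how much negativity is unavoidable?

In this work, we answer both questions for two predictors, in the worst case over finite or jointly continuous systems.
Theorem~\ref{theorem:region} describes all vectors of lower bounds that a pointwise PID can guarantee for its four atoms.
In particular, the best common lower bound is exactly $-1/2$ bit.
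Theorem~\ref{theorem:specific} finds the least negative redundancy compatible with monotonicity and the absence of false synergy.
Theorem~\ref{theorem:ccs} answers the question about $\Iccs$: it does report false synergy, but never more than $1/e$ nats, and its unique information is never below $-1$ bit.

\section{Previous Work}
\label{section:previousWork}

\subsection{Pointwise Decompositions}

Lizier, Flecker and Williams \cite{LFW} proposed decomposing the information in individual outcomes.
Ince \cite{Ince} defined $\Iccs$ by keeping those local co-information terms whose signs agree with the local mutual informations, and accepted negative unique information as a consequence.
Finn and Lizier \cite{FL} required local redundancy to depend only on the two-event partitions determined by the realized values.
Our Definition~\ref{defn:pointwise} is a weak form of that requirement.
The shared-exclusions measure $\Isx$ \cite{MGW} also meets it, and has been extended to continuous variables in \cite{Schick,Ehrlich}.
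Each of these measures is known, by example, to have negative atoms; the review \cite{Liardi} collects their properties.
Such examples do not say whether another formula could do better.

\subsection{Impossibility Results and Coherent Distributions}

Nonnegativity is known to conflict with the identity property \cite{RBOJ} and with chain rules \cite{Matthias,Gutknecht}.
Those theorems involve three or more predictors, whereas nonnegative PIDs are plentiful for two.
We know of no earlier result that rules out a nonnegative pointwise PID for two predictors, nor of sharp distribution-free bounds for the atoms of $\Iccs$.

Our lower bounds depend on knowing which joint laws of local informations can occur.
For a binary target, this is close to the study of coherent distributions, the possible joint laws of two experts' posterior probabilities \cite{BurdzyPitman,Arieli}.
The ladder in our main construction is modeled on the zigzag-shaped distributions of that literature \cite{BurdzyPal,CO}.
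Proposition~\ref{prop:realization} combines two standard devices: type classes, and the selection of an index with probability proportional to a likelihood ratio.

\section{Preliminaries}
\label{section:preliminaries}

\subsection{Systems and Local Information}

Logarithms are natural, so that one bit is $\log 2$.
We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.
A \textbf{system} is a triple $(X,Y,T)$ with $I(T;X,Y)<\infty$ that is either \textbf{finite} (finitely valued) or \textbf{continuous} (with a joint density on $\mathbb{R}^3$).
The letter $p$ denotes mass functions or densities accordingly.
We use the random vector
\begin{equation}
\pp=\big(p(X),\,p(Y),\,p(T),\,p(X,Y),\,p(X,T),\,p(Y,T),\,p(X,Y,T)\big)
\end{equation}
and the likelihood ratios
\begin{equation}
a=\frac{p(T|X)}{p(T)},\qquad b=\frac{p(T|Y)}{p(T)},\qquad z=\frac{p(T|X,Y)}{p(T)},
\end{equation}
which are functions of $\pp$.
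The four \textbf{local informations} are
\begin{equation}
i_1=\log a,\qquad i_2=\log\frac{z}{b},\qquad i_3=\log\frac{z}{a},\qquad i_4=\log b .
\end{equation}
They are integrable, with means $I(T;X)$, $I(T;X|Y)$, $I(T;Y|X)$ and $I(T;Y)$.
The local co-information is
\begin{equation}
\kappa=\log\frac{ab}{z}=i_1-i_2=i_4-i_3 .
\end{equation}
All of our guarantees come from the following standard facts.

\begin{lemma}
\label{lemma:basic}
In every system, and for all $j,k$,
\begin{equation}
\E\, e^{-i_k}\le 1,\qquad \E\, i_k^-\le \frac1e,\qquad \E\min(i_j,i_k)\ge-\log 2 .
\end{equation}
\end{lemma}

\begin{proof}
The mean of $e^{-i_1}$ is the sum or integral of $p(x)p(t)$ over $\{p(x,t)>0\}$.
The mean of $e^{-i_2}$ is that of $p(x,y)p(t|y)$ over $\{p(x,y,t)>0\}$.
Both are at most $1$, and the other two cases are symmetric.
The second claim follows from $x^-\le e^{-x-1}$.
The third follows from $\min(i_j,i_k)\ge-\log(e^{-i_j}+e^{-i_k})$ and Jensen's inequality.
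\end{proof}

\subsection{Pointwise Partial Information Decompositions}

A bivariate PID assigns to a system a redundancy $R$, and thereby the atoms
\begin{equation}
U_X=I(T;X)-R,\qquad U_Y=I(T;Y)-R,\qquad S=R-\E\kappa .
\end{equation}

\begin{defn}[Pointwise PID]
\label{defn:pointwise}
A PID is \textbf{pointwise} if there is a Borel function $f:(0,\infty)^7\to\mathbb{R}$ such that $R=\E f(\pp)$.
It is defined on every system for which $f(\pp)$ is integrable.
\end{defn}

No continuity, symmetry or other axiom is imposed on $f$.
In a finite system, $\pp$ determines the probability of every Boolean combination of the three realized events.
The $\Isx$ PID is therefore pointwise, and so is $\Ipm$, with
\begin{equation}
\label{eq:pm}
f^{\text{PM}}=\log\frac{\max\{p(X,T),p(Y,T)\}}{p(T)\max\{p(X),p(Y)\}} .
\end{equation}
If $X$ and $Y$ are independent and uniform on $N$ symbols and $T=Y$, this gives $U_X^{\text{PM}}=-\log N$.

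It is helpful to arrange the atoms on a cycle,
\begin{equation}
(A_1,A_2,A_3,A_4)=(R,\,U_X,\,S,\,U_Y),
\end{equation}
with indices taken modulo $4$.
For a pointwise PID we have $A_k=\E f_k$, where
\begin{equation}
\label{eq:cycle}
(f_1,f_2,f_3,f_4)=(f,\ i_1-f,\ f-\kappa,\ i_4-f),\qquad\text{so that}\qquad f_k+f_{k+1}=i_k .
\end{equation}

The $\Iccs$ PID applies a pointwise formula to a modified distribution.

\begin{defn}[Surrogates and Test Systems]
The \textbf{surrogate} of a system is the minimizer of $I(T;X,Y)$ among systems of the same kind with the same three pair marginals.
A \textbf{test system} is a system that is its own surrogate and in which $\pp$ takes finitely many values.
\end{defn}

A surrogate is unique when it exists, by strict convexity of relative entropy.
For a finite system it always exists, and is the maximum-entropy distribution with the given pair marginals.
Our impossibility results use only test systems.
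They therefore also hold for PIDs that evaluate a pointwise redundancy on the surrogate.

\begin{defn}[Definition of $\Iccs$ \cite{Ince}]
\label{defn:ccs}
Let $G$ be the event that $\log a$, $\log b$, $\log z$ and $\kappa$ all have the same sign.
For a system that has a surrogate, $R^{\CCS}$ is the value of $\E[\kappa\ind_G]$ computed in the surrogate.
\end{defn}

\section{Systems with Prescribed Local Information}
\label{section:realization}

A pointwise PID cannot tell from which system a value of $\pp$ came.
To exploit this, we need several systems that share their values of $\pp$.
We specify them by labeled forests.

\begin{defn}[Diagram]
A \textbf{diagram} is a finite bipartite forest.
Its vertices are called rows and columns, its edges are divided into \textbf{cells} and \textbf{links}, and every vertex meets a cell.
Each row has a label $a$ and each column a label $b$.
Each cell $\gamma$ has a label $z$ and a probability $P(\gamma)$, with $\sum_\gamma P(\gamma)=1$, and each link has a mass.
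All of these numbers are positive rationals.

A cell thus carries a point $(a,b,z)$.
The law $\pi$ of this point under $P$ is the \textbf{profile} of the diagram.
The \textbf{slack} of a row is the sum of $P(\gamma)(1/a-1/z)$ over its cells, and that of a column is the sum of $P(\gamma)(1/b-1/z)$.
The diagram is \textbf{admissible} if
\begin{itemize}
\item[(D1)] the slack of each vertex is at least the total mass of the links at that vertex, and
\item[(D2)] $\E_\pi[1/a+1/b-1/z]-L\le1$, where $L$ is the total mass of all links.
\end{itemize}
\end{defn}

At a row without links, (D1) says that the $P$-weighted average of $a/z=e^{-i_3}$ over its cells is at most $1$.
At a column without links, it says the same of $b/z=e^{-i_2}$.

\begin{proposition}
\label{prop:realization}
Given finitely many admissible diagrams, there are finite test systems, one for each diagram, with the following properties.
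\begin{itemize}
\item[i.] In each system, the law of $(a,b,z)$ is the profile of its diagram.
\item[ii.] There is one map $\Gamma$, common to all the systems, such that $\pp=\Gamma(a,b,z)$.
\item[iii.] If a diagram has no links and $z=b$ on every cell, then $X\perp T\,|\,Y$ in its system. Likewise, no links and $z=a$ give $Y\perp T\,|\,X$.
\end{itemize}
The same holds with continuous test systems in which $X$, $Y$ and $T$ are each uniform on $[0,1]$.
\end{proposition}

\begin{proof}
\emph{A reference table.}
Fix a diagram, and add an extra row and an extra column, both called $*$ and labeled $0$.
We define a weight $Q(r,s)$ for each row $r$ and column $s$.
On a cell it is $P/z$, on a link it is the mass of the link, and on any other pair of original vertices it is $0$.
For an original row $r$, let $Q(r,*)$ be the slack of $r$ minus the mass of its links, and define $Q(*,s)$ in the same way.
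These weights are nonnegative by (D1).
Their sum is the left side of (D2), so a choice of $Q(*,*)\ge0$ makes $Q$ a rational probability distribution.
Put $z(r,s)=0$ on every pair that is not a cell.
Then $Qz=P$, and by the definition of slack,
\begin{equation}
\label{eq:calibrated}
\sum_s Q(r,s)z(r,s)=a_r\sum_s Q(r,s),\qquad \sum_r Q(r,s)z(r,s)=b_s\sum_r Q(r,s)
\end{equation}
for every row and column, including $*$.

\emph{A system.}
Let $N$ be a common denominator of the tables $Q$ of all the diagrams.
Let $X=(X_1,\dots,X_N)$ be a word of rows and $Y=(Y_1,\dots,Y_N)$ a word of columns.
Take $(X,Y)$ uniform among the pairs of words in which each $(r,s)$ occurs at exactly $NQ(r,s)$ positions.
Choose $T\in\{1,\dots,N\}$ according to
\begin{equation}
p(t|x,y)=z(x_t,y_t)/N .
\end{equation}
These probabilities sum to $\sum Qz=1$.
The construction is invariant under permutations of the positions, so each of $X$, $Y$ and $T$ is uniform on its support.
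Given $X=x$, the positions that hold the same letter are exchangeable.
Hence $Y_t=s$ with conditional probability $Q(x_t,s)/\sum_{s'}Q(x_t,s')$.
By (\ref{eq:calibrated}), $p(t|x)=a_{x_t}/N$, and similarly $p(t|y)=b_{y_t}/N$.
Since $(X_T,Y_T)$ has law $Qz=P$, property (i) follows.

If there are no links and $z=b$ on every cell, then every original column has slack $0$.
Thus $z(r,s)=b_s$ wherever $Q(r,s)>0$, and $p(t|x,y)=p(t|y)$.
This and the symmetric argument give (iii).

\emph{Equalizing the marginals.}
Let $n_X$, $n_Y$ and $n_{XY}$ be the support sizes of $X$, $Y$ and $(X,Y)$.
Append an independent uniform variable to $X$, a second one to $Y$, and a third one to both.
This affects neither (i) nor (iii).
It multiplies the three rational numbers
\[
n_{XY}/n_Y,\qquad n_{XY}/n_X,\qquad n_Xn_Y/n_{XY}
\]
by the respective alphabet sizes of the three new variables.
We may therefore make all three numbers, in all the systems, equal to a single integer $D$.
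Then $n_X=n_Y=D^2$ and $n_{XY}=D^3$, so that
\[
\pp=\left(\frac1{D^2},\frac1{D^2},\frac1N,\frac1{D^3},\frac{a}{D^2N},\frac{b}{D^2N},\frac{z}{D^3N}\right),
\]
which is (ii).
For the continuous version, identify the values of each of $X$, $Y$, $T$ with equal subintervals of $[0,1]$, and replace each value by an independent uniform point of its interval.
Properties (i) and (iii) persist, and $\pp=(1,1,1,D,a,b,Dz)$.

\emph{Each system is its own surrogate.}
Let $\mu$ be the law of one of our systems, finite or continuous, and let $\mu'$ have the same pair marginals.
The letter $X_T$ is a function of $(X,T)$, and $Y_T$ is a function of $(Y,T)$.
Under $\mu'$ each therefore keeps its law, and in particular is never $*$.
Since the law of $(X,Y)$ is also unchanged, $Q(X_T,Y_T)>0$ almost surely.
Thus $(X_T,Y_T)$ is an edge of the forest.
A measure on the edges of a forest is determined by its sums at the vertices, as one sees by removing leaves.
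Hence $(X_T,Y_T)$ has law $P$ under $\mu'$ too, and
\[
I_{\mu'}(T;X,Y)=D_{\text{KL}}(\mu'\|\mu)+\E_{\mu'}\log z(X_T,Y_T)=D_{\text{KL}}(\mu'\|\mu)+I_\mu(T;X,Y).
\]
So $\mu$ is the minimizer.
\end{proof}

We will use the proposition in the following form.
Given a pointwise PID and finitely many admissible diagrams, put $F=f\circ\Gamma$.
Then the system with profile $\pi$ has $R=\E_\pi F$, with the \emph{same} function $F$ for every diagram.

\section{Attainable Bounds for the Atoms of a Pointwise PID}
\label{section:main}

\subsection{The Exact Region}

We may now state our main result.

\begin{theorem}[Attainable Lower Bounds]
\label{theorem:region}
For $c\in\mathbb{R}^4$, the following are equivalent.
\begin{itemize}
\item[(a)] Some pointwise PID is defined on all systems, and satisfies $A_k\ge-c_k$ for $k=1,\dots,4$ on all of them.
\item[(b)] Some pointwise PID satisfies these four bounds on all finite test systems, or on all continuous test systems.
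\item[(c)] For every $\lambda\in(0,\infty)^4$,
\begin{equation}
\label{eq:region}
\sum_{k=1}^4\lambda_k(c_k+c_{k+1})\ \ge\ \sum_{k=1}^4\lambda_k\log\left(1+\frac{\min(\lambda_{k-1},\lambda_{k+1})}{\lambda_k}\right).
\end{equation}
\end{itemize}
\end{theorem}

The idea of the lower bound is visible in (\ref{eq:cycle}).
On outcomes where $i_k$ is negative, the adjacent atoms $A_k$ and $A_{k+1}$ must share the deficit between them.
We build four blocks of such outcomes, one for each $k$, so that any two adjacent blocks together form a system.
Each share of each deficit then appears in one of four systems, and nothing positive is available to cancel it.

\begin{proof}[Proof of Theorem~\ref{theorem:region}]
Clearly (a) implies (b).
Throughout, put $\nu_k=\min(\lambda_{k-1},\lambda_{k+1})$.

\medskip
\emph{(b) implies (c).}
By continuity we may take $\lambda$ rational.
Fix an integer $n\ge2$ and rationals $\theta_k$ with $1<\theta_k<1+\nu_k/\lambda_k$, so that
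\begin{equation}
\label{eq:theta}
\frac{\lambda_k\theta_k}{\lambda_k+\lambda_{j}}<1\qquad\text{for } j=k\pm1 .
\end{equation}
For $k=2,3$, put $\theta_{k,m}=\theta_k$ if $m<n$, and $\theta_{k,n}=1$.
For a large integer $K$ and $m=1,\dots,n$, define points $(a,b,z)$ by
\begin{align*}
\xi_{1,m}&=\big(1/\theta_1,\ K^{m+1},\ K^{n+2}\big), &
\xi_{2,m}&=\big(K^{m},\ K^{m+1},\ K^{m+1}/\theta_{2,m}\big),\\
\xi_{4,m}&=\big(K^{m+1},\ 1/\theta_4,\ K^{n+2}\big), &
\xi_{3,m}&=\big(K^{m+1},\ K^{m},\ K^{m+1}/\theta_{3,m}\big).
\end{align*}
At $\xi_{k,m}$ we have $e^{-i_k}=\theta_k$, except at $\xi_{2,n}$ and $\xi_{3,n}$, where it is $1$.
At the same point, $1/z$ and the three quantities $e^{-i_j}$ with $j\ne k$ are $O(1/K)$.

Let $M_k$ be uniform on $\{\xi_{k,1},\dots,\xi_{k,n}\}$, and let
\begin{equation}
\pi_k=\frac{\lambda_{k-1}M_{k-1}+\lambda_kM_k}{\lambda_{k-1}+\lambda_k}.
\end{equation}
Draw $\pi_k$ with one row for each value of $a$, one column for each value of $b$, and one cell for each point.
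For $\pi_1$ this gives two disjoint stars.
For $\pi_2$ and $\pi_4$ it gives a star with each arm extended by one edge.
For $\pi_3$ it gives two disjoint paths, which form the ladder.
We claim that for large $K$, after one link is added to $\pi_1$, all four diagrams are admissible.

We check (D1) on rows; the argument for columns is symmetric.
On a row containing no point of $M_3$, the average of $e^{-i_3}$ is $O(1/K)$.
In $\pi_4$, the row of $\xi_{3,m}$ contains exactly one other point, $\xi_{4,m}$.
In $\pi_3$, for $m<n$, it contains exactly one other point, $\xi_{2,m+1}$.
In these cases the average is at most $\lambda_3\theta_3/(\lambda_3+\lambda_j)+O(1/K)$, with $j=4$ or $j=2$ respectively.
This is less than $1$ by (\ref{eq:theta}).
The remaining row of $\pi_3$ contains only $\xi_{3,n}$, and its average is exactly $1$.

Next we check (D2).
As $K\to\infty$, the quantity $\E_{\pi_k}[1/a+1/b-1/z]$ tends to
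\[
\frac{\lambda_1\theta_1}{\lambda_1+\lambda_2},\qquad 0,\qquad \frac{\lambda_4\theta_4}{\lambda_3+\lambda_4}
\]
for $k=2,3,4$, and each limit is less than $1$.
For $k=1$ it tends to $\omega_1+\omega_4$, where $\omega_j=\lambda_j\theta_j/(\lambda_1+\lambda_4)<1$.
The centers of the two stars of $\pi_1$ are the row $a=1/\theta_1$ and the column $b=1/\theta_4$.
Their slacks tend to $\omega_1$ and $\omega_4$.
Join them by a link whose mass is the smaller of the two slacks.
The graph is still a forest and (D1) still holds.
The left side of (D2) now tends to $\max(\omega_1,\omega_4)<1$, which proves the claim.

Apply Proposition~\ref{prop:realization} to the four diagrams, in the finite or the continuous version as required.
Write $A_k(\pi_k)$ for the $k$th atom of the $k$th system.
Each $f_k$ is the same function of $(a,b,z)$ in all four systems.
By (\ref{eq:cycle}),
\begin{equation}
\sum_k(\lambda_{k-1}+\lambda_k)A_k(\pi_k)
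=\sum_k\lambda_k\,\E_{M_k}[f_k+f_{k+1}]
=\sum_k\lambda_k\,\E_{M_k}i_k
\le-\Big(1-\frac1n\Big)\sum_k\lambda_k\log\theta_k .
\end{equation}
By (b), the left side is at least $-\sum_k\lambda_k(c_k+c_{k+1})$.
Letting $n\to\infty$ and $\theta_k\uparrow1+\nu_k/\lambda_k$ gives (\ref{eq:region}).

\medskip
\emph{(c) implies (a).}
Let $\psi(t)=t-1-\log t$, which is convex and nonnegative.
For $u,v\in[0,\infty)^4$ with every $u_k+v_k>0$, put
\begin{equation}
d_k(u,v)=\psi(u_k+v_k)+v_{k-1}+u_{k+1}.
\end{equation}
Let $\mathcal{K}\subset[0,\infty)^4$ be the set of vectors that dominate some $d(u,v)$ coordinatewise.
This set is convex.
It is also closed, because a bound on $d(u,v)$ bounds $u$ and $v$ and keeps each $u_k+v_k$ away from $0$.
For $\lambda\in(0,\infty)^4$,
\begin{align*}
\inf_{d\in\mathcal{K}}\lambda\cdot d
&=\sum_k\inf_{u_k,v_k}\big[\lambda_k\psi(u_k+v_k)+\lambda_{k-1}u_k+\lambda_{k+1}v_k\big]\\
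&=\sum_k\min_{t>0}\big[\lambda_k\psi(t)+\nu_kt\big]
=\sum_k\lambda_k\log(1+\nu_k/\lambda_k),
\end{align*}
where the minimum is at $t=\lambda_k/(\lambda_k+\nu_k)$.

Suppose that the vector $(c_k+c_{k+1})_k$ were outside $\mathcal{K}$.
It would be strictly separated from $\mathcal{K}$ by some $\lambda$, and $\lambda\ge0$ since $\mathcal{K}$ is closed upward.
Increasing every coordinate of $\lambda$ slightly does not decrease the infimum over $\mathcal{K}$, so we could take $\lambda>0$.
This would contradict (c).
Hence there are $u,v$ with $c_k+c_{k+1}\ge d_k(u,v)$ for all $k$.

Define functions of $\pp$ by
\begin{equation}
h_k=c_k+u_k\big(e^{-i_k}-1\big)+v_{k-1}\big(e^{-i_{k-1}}-1\big).
\end{equation}
By Lemma~\ref{lemma:basic}, $h_k$ is integrable and $\E h_k\le c_k$ in every system.
Since $\min_x[x+t(e^{-x}-1)]=-\psi(t)$, at every outcome we have
\begin{equation}
\label{eq:edge}
i_k+h_k+h_{k+1}\ \ge\ c_k+c_{k+1}-\psi(u_k+v_k)-v_{k-1}-u_{k+1}\ \ge\ 0 .
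\end{equation}
Now take
\begin{equation}
f=\min(i_1+h_2,\ i_4+h_4).
\end{equation}
Then $f_2\ge-h_2$ and $f_4\ge-h_4$ by definition.
The cases $k=1,4$ of (\ref{eq:edge}) give $f_1\ge-h_1$.
The cases $k=2,3$ give $f_3=\min(i_2+h_2,\,i_3+h_4)\ge-h_3$.
Taking expectations proves (a).
\end{proof}

\subsection{Half a Bit}

\begin{corollary}
\label{corollary:half}
Every pointwise PID satisfies
\begin{equation}
\inf R+\inf U_X+\inf U_Y+\inf S\ \le\ -2\log2,
\end{equation}
whether the infima are taken over finite or over continuous test systems.
In particular, some atom has infimum at most $-\frac12\log2$.
The pointwise PID with
\begin{equation}
\label{eq:half}
f=\tfrac12\big[\min(i_1,i_4)+\kappa^+\big]
\end{equation}
has all four atoms at least $-\frac12\log2$ on every system.
\end{corollary}

\begin{proof}
If all four infima are finite, apply (\ref{eq:region}) with $c_k=-\inf A_k$ and $\lambda=(1,1,1,1)$.
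Otherwise the inequality is trivial.

For $f=\min(i_1,i_4)$, we have $f_2,f_4\ge0$ and $f_3=\min(i_2,i_3)$.
For $f=\kappa^+$, we have $f_1,f_3\ge0$, $f_2=\min(i_1,i_2)$ and $f_4=\min(i_3,i_4)$.
By Lemma~\ref{lemma:basic}, these two PIDs attain $c=(\log2,0,\log2,0)$ and $c=(0,\log2,0,\log2)$.
Their average is (\ref{eq:half}).
\end{proof}

So every pointwise PID is signed, but the divergence of $\Ipm$ is avoidable.
It also follows that no pointwise formula approximates $\Imin$, $\Ibroja$ or any other nonnegative PID, uniformly over finite systems, with an error smaller than half a bit.

\subsection{Conditionally Independent Predictors}

For edge nomination, one may care less about signs than about false interactions.
Call a PID \textbf{specific} if $S=0$ whenever $X\perp T\,|\,Y$ or $Y\perp T\,|\,X$.
Call it \textbf{monotone} if $U_X,U_Y\ge0$, which is the Williams--Beer inequality $R\le\min\{I(T;X),I(T;Y)\}$.
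Both properties hold for the useless choice $S\equiv0$.
The question is how much synergy can be kept.
Since $S=R-\E\kappa$, a lower bound on $R$ limits how far the synergy can fall below the interaction information $-\E\kappa$.

\begin{theorem}[Specific and Monotone Pointwise PIDs]
\label{theorem:specific}
If a pointwise PID is specific and monotone on finite test systems, then $\inf R\le-\log(2e)$ over those systems.
The same holds for continuous test systems.
Conversely, let $\varphi(x)=x-1+e^{-x}$.
The pointwise PID with synergy
\begin{equation}
\label{eq:specificPID}
S=\E\min\{\varphi(i_2),\varphi(i_3)\}
\end{equation}
is specific and monotone, and has $S\ge0$ and $R\ge-\log(2e)$, on every system.
\end{theorem}

\begin{proof}
We begin with (\ref{eq:specificPID}).
Since $\varphi\ge0$ and $\varphi(0)=0$, the synergy is nonnegative and the PID is specific.
By Lemma~\ref{lemma:basic}, $U_X=\E i_2-S\ge\E[1-e^{-i_2}]\ge0$, and likewise $U_Y\ge0$.
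Moreover,
\[
R=\E\min\{i_1-1+e^{-i_2},\ i_4-1+e^{-i_3}\}\ \ge\ \E\min(i_1,i_4)-1\ \ge\ -\log(2e).
\]

For the lower bound, fix rationals $0<w\le\frac12$, $1<\theta<2$ and $1<\eta<1/(1-w)$.
Consider the points
\[
\xi=(K,\,1/\theta,\,K^3),\qquad \xi'=(K,\,K/\eta,\,K/\eta),\qquad \xi''=(K,\,K^2,\,K^2),
\]
and write a bar for the exchange of $a$ and $b$.
We use seven profiles: the three profiles
\[
\delta_{\xi''},\qquad w\delta_{\xi''}+(1-w)\delta_{\xi'},\qquad w\delta_{\xi}+(1-w)\delta_{\xi'},
\]
their barred versions, and $\frac12\delta_\xi+\frac12\delta_{\bar\xi}$.

Draw each of the first three with a single row and no links.
The row average of $a/z$ is at most $(1-w)\eta+O(1/K)$.
Each column has $b/z\le1$.
The left side of (D2) is at most $w\theta+O(1/K)$.
These diagrams and their barred versions are thus admissible for large $K$.
Draw the last profile as two disjoint cells.
Link the column of $\xi$ to the row of $\bar\xi$, using their common slack as the mass.
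The left side of (D2) tends to $\theta/2<1$, so this diagram is admissible too.

Apply Proposition~\ref{prop:realization} to all seven diagrams.
The first two systems have $X\perp T\,|\,Y$.
Specificity gives $U_X=I(T;X|Y)-S=0$ in both, that is, $R=I(T;X)=\log K$.
Hence $F(\xi'')=F(\xi')=\log K$.
Monotonicity in the third system now gives
\[
wF(\xi)+(1-w)\log K\ \le\ I(T;Y)=-w\log\theta+(1-w)\log(K/\eta),
\]
and so
\[
F(\xi)\le-\log\theta-\frac{1-w}{w}\log\eta .
\]
The barred systems give the same bound for $F(\bar\xi)$.
It therefore bounds the redundancy $\frac12F(\xi)+\frac12F(\bar\xi)$ of the last system.
Let $\theta\uparrow2$ and $\eta\uparrow1/(1-w)$, and then let $w\downarrow0$.
The bound tends to $-\log2-1$.
\end{proof}

A PID with $U_X,U_Y,S\ge0$ is specific and monotone.
By Theorem~\ref{theorem:specific}, the vector $(c_1,0,0,0)$ is thus attainable exactly when $c_1\ge\log(2e)$.
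Condition (\ref{eq:region}) is invariant under cyclic shifts of $c$.
Consequently, any three atoms of a pointwise PID can be kept nonnegative, and the best guarantee for the fourth is then $-\log(2e)$, or about $-2.44$ bits.

\section{The $\Iccs$ PID}
\label{section:ccs}

\subsection{Universal Bounds}

We turn to the question with which \cite{ML} ends.
Unlike those of $\Ipm$, the atoms of $\Iccs$ are bounded below by absolute constants.

\begin{theorem}[Bounds for $\Iccs$]
\label{theorem:ccs}
On every system that has a surrogate, and in particular on every finite system,
\begin{equation}
\label{eq:ccsBounds}
U_X^{\CCS},\,U_Y^{\CCS}\ge-\log2,\qquad R^{\CCS}\ge-\frac2e,\qquad S^{\CCS}\ge-\frac2e .
\end{equation}
A system with $X\perp T\,|\,Y$ is its own surrogate, and satisfies
\begin{equation}
\label{eq:ccsFalse}
-\frac1e\ \le\ S^{\CCS}=-U_X^{\CCS}\ \le\ \frac1e .
\end{equation}
The bounds on $U_X^{\CCS}$, $U_Y^{\CCS}$ and $R^{\CCS}$ in (\ref{eq:ccsBounds}), and both bounds in (\ref{eq:ccsFalse}), are best possible among finite systems and among continuous systems.
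\end{theorem}

We do not claim that the bound on $S^{\CCS}$ in (\ref{eq:ccsBounds}) is optimal.

\begin{proof}
Passing to the surrogate preserves $R^{\CCS}$ and both unique informations, and cannot increase $S^{\CCS}$.
So we may assume that the system is its own surrogate and take $f=\kappa\ind_G$.
We bound each local atom and apply Lemma~\ref{lemma:basic}.

The local unique information $f_2$ equals $i_2$ on $G$ and $i_1$ off $G$.
Hence $f_2\ge\min(i_1,i_2)$, and symmetrically $f_4\ge\min(i_3,i_4)$.

The local redundancy is negative only when $a,b,z<1$.
In that case $\kappa\ge i_1+i_4$.
Hence $f_1\ge-i_1^--i_4^-$.

The local synergy $f_3=-\kappa\ind_{G^c}$ is negative only when $\kappa>0$ and one of $a,b,z$ is at most $1$.
If $a\le1$, then $-\kappa\ge i_2$.
If $b\le1$, then $-\kappa\ge i_3$.
If $z\le1$, then $-\kappa=i_2+i_3-\log z\ge i_2+i_3$.
Hence $f_3\ge-i_2^--i_3^-$, and (\ref{eq:ccsBounds}) follows.

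Now let $X\perp T\,|\,Y$.
Then $I(T;X,Y)=I(T;Y)$, which is the least value allowed by the pair marginals, so the system is its own surrogate.
Also $z=b$ and $\kappa=i_1$, so that
\begin{equation}
\label{eq:ccsMarkov}
S^{\CCS}=-\E\big[i_1\ind\{\operatorname{sgn}i_1\ne\operatorname{sgn}i_4\}\big].
\end{equation}
This is at most $\E\,i_1^-\le1/e$.
On the event $i_1>0\ge i_4$ we have $-i_1\ge i_4-i_1=i_3$.
Thus (\ref{eq:ccsMarkov}) is also at least $-\E\,i_3^-\ge-1/e$.
The extremal systems are given in Supp.~\ref{subsection:extremal}.
\end{proof}

\subsection{Example: False Edges and Noise-free Interactions}

The $\Iccs$ PID is therefore specific up to about $0.53$ bits, however strong the univariate signal is.
Its error does not vanish in the Gaussian models of \cite{ML}, as we now show.

A noise-free interaction $T=g(X,Y)$, with $T$ continuous, has infinite joint information and is not a system in our sense.
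Its law is singular with respect to $p(x,y)p(t)$.
In part (ii) below we accordingly read Definition~\ref{defn:ccs} with $z=+\infty$ and $\kappa=-\infty$, taking $\kappa\ind_G=0$ off $G$.

\begin{proposition}
\label{prop:examples}
Let $X,Y$ be standard jointly Gaussian with correlation $\rho\in(0,1)$, and let $Z,Z_1,Z_2$ be further independent standard Gaussians.
\begin{itemize}
\item[i.] If $T=Y+\sigma Z$, then
\[
\lim_{\sigma\downarrow0}S^{\CCS}=\E\big(\rho Z_1Z_2-I(X;Y)\big)^+>0 .
\]
This limit is asymptotic to $\rho/\pi$ as $\rho\downarrow0$.
\item[ii.] Let $T=g(X,Y)$, where $g$ is continuous and strictly increasing in $y$, and $I(T;X)$ and $I(T;Y)$ are finite.
Then no other law has the same three pair marginals.
With the convention above, $R^{\CCS}=0$ and $U_X^{\CCS}=I(T;X)$.
\end{itemize}
\end{proposition}

The proof is in Supp.~\ref{subsection:gaussian}.
For the linear kernel $T=\varepsilon X+Y$, part (ii) gives $U_X^{\CCS}\to I(X;Y)$ as $\varepsilon\downarrow0$.
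In the same limit, the $\Imin$ unique information is $0$ and the $\Ipm$ unique information tends to $-\infty$ \cite[Cor.~3]{ML}.

\section{Concluding Thoughts}
\label{section:conclusion}

The failure of $\Ipm$ found in \cite{ML} has an unavoidable part and an avoidable part.
Negative atoms belong to every pointwise PID, already for two predictors.
Unbounded negative atoms and false synergy do not: (\ref{eq:half}) removes the first, and (\ref{eq:specificPID}) removes both.
Among existing measures, $\Iccs$ keeps both effects within absolute constants.
By contrast, the density form of $\Isx$ in \cite{Ehrlich} replaces the two maxima in (\ref{eq:pm}) by sums.
Its atoms are thus within one bit of those of $\Ipm$, and it shares the divergence, as was suspected in \cite{ML}.

Our impossibility results are worst-case statements.
They use large alphabets, or finely structured densities, and dependent predictors.
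Some dependence is necessary, since $R\equiv0$ is a nonnegative pointwise PID when $X$ and $Y$ are independent.
We leave open the optimal bounds for a fixed alphabet, for Gaussian predictors, and for more than two predictors.

\section{Supplemental Material}

\subsection{Extremal Systems for $\Iccs$}
\label{subsection:extremal}

We prove the sharpness claims of Theorem~\ref{theorem:ccs} with four diagrams.
All parameters are rational, and $K$ is taken large after the others are fixed.
Proposition~\ref{prop:realization} turns each diagram into a finite and a continuous test system.
On these, $R^{\CCS}=\E_\pi[\kappa\ind_G]$.

\medskip
\emph{Unique information.}
Let $1<\theta<2$.
Place the cells $(1/\theta,K^2,K^3)$ and $(K,K^2,K^2/\theta)$ in one column, each with probability $\frac12$.
Both rows have $a/z=O(1/K)$.
The column average of $b/z$ and the left side of (D2) both tend to $\theta/2<1$, so the diagram is admissible.
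The first cell is outside $G$, and has $f_2=i_1=-\log\theta$.
The second is in $G$, and has $f_2=i_2=-\log\theta$.
Hence $U_X^{\CCS}=-\log\theta$, which tends to $-\log2$ as $\theta\uparrow2$.
The case of $U_Y^{\CCS}$ is symmetric.

\medskip
\emph{Redundancy.}
Let $0<w<\alpha<\beta<1$.
Take $n$ disjoint cells $(\alpha,\alpha,\beta)$, each of probability $w/n$, and one more disjoint cell $(K,K,K^3)$ of probability $1-w$.
Each vertex of the first $n$ cells has slack $(w/n)(1/\alpha-1/\beta)$, and the two remaining vertices have positive slack.
For $m<n$, link the row of the $m$th cell to the column of the next one, with mass $(w/n)(1/\alpha-1/\beta)$.
The first $n$ cells and the links form a path, and (D1) holds.
The left side of (D2) is $w/\alpha+O(1/n)+O(1/K)$, which is less than $1$ for large $n$ and $K$.
The first $n$ cells are in $G$ and the last is not.
Hence $R^{\CCS}=w\log(\alpha^2/\beta)$, which tends to $-2/e$ as $w,\alpha\to1/e$ and $\beta\to1$.

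\medskip
\emph{Positive false synergy.}
Let $0<w<\alpha<1$.
Take disjoint cells $(\alpha,K,K)$ and $(K,K,K)$ with probabilities $w$ and $1-w$.
Condition (D1) is immediate, and the left side of (D2) is $w/\alpha+O(1/K)<1$.
Since $z=b$, we have $X\perp T\,|\,Y$.
By (\ref{eq:ccsMarkov}), $S^{\CCS}=w\log(1/\alpha)$, which tends to $1/e$ as $w,\alpha\to1/e$.

\medskip
\emph{Negative false synergy.}
Let $\alpha,\beta\in(0,1)$ and $0<w<\alpha\beta$.
Place the cells $(1/\alpha,\beta,\beta)$ and $(1/\alpha,K,K)$ in one row, with probabilities $w$ and $1-w$.
The row average of $a/z$ is $w/(\alpha\beta)+O(1/K)<1$, both columns have slack $0$, and the left side of (D2) is $\alpha$.
Again $X\perp T\,|\,Y$.
By (\ref{eq:ccsMarkov}), $S^{\CCS}=-w\log(1/\alpha)$, which tends to $-1/e$ as $w,\alpha\to1/e$ and $\beta\to1$.

\subsection{Computations for Gaussian Predictors}
\label{subsection:gaussian}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
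(i) Consider a standard Gaussian pair with correlation $\tau$.
Let $V_1$ and $V_2$ be its standardized sum and difference, which are independent.
The local mutual information of the pair is
\[
-\tfrac12\log(1-\tau^2)+\tfrac{\tau}{2}\big(V_1^2-V_2^2\big),
\]
and $(V_1^2-V_2^2)/2$ has the law of $Z_1Z_2$.
For $i_1$ we have $\tau=\rho/\sqrt{1+\sigma^2}$, and for $i_4$ we have $\tau=1/\sqrt{1+\sigma^2}$.
As $\sigma\downarrow0$, it follows that $i_4\to+\infty$ in probability.
Meanwhile $i_1$ stays bounded in $L^2$, and converges in law to $I(X;Y)+\rho Z_1Z_2$.
By (\ref{eq:ccsMarkov}), $S^{\CCS}-\E\,i_1^-\to0$.
The symmetry of $Z_1Z_2$ gives the stated limit, which is positive because $Z_1Z_2$ is unbounded above.
The asymptotic form follows from $I(X;Y)=O(\rho^2)$ and $\E(Z_1Z_2)^+=1/\pi$.

(ii) Let $\mu$ be the law of $(X,Y,T)$, and let $\mu'$ have the same pair marginals.
For almost every $x$, the conditional law of $Y$ given $X=x$ is the same under $\mu$ and $\mu'$, and so is that of $T$.
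Hence
\[
\mu'(Y\le y,\,T\le t\,|\,x)\ \le\ \min\{\mu(Y\le y\,|\,x),\ \mu(T\le t\,|\,x)\}\ =\ \mu(Y\le y,\,T\le t\,|\,x),
\]
where the equality holds because $g(x,\cdot)$ is increasing.
The two ends have the same average over $x$, since the $(Y,T)$ marginals agree.
So for almost every $x$, equality holds at all rational $(y,t)$, and $\mu'=\mu$.

The formula for $\Iccs$ is therefore evaluated at $\mu$ itself.
There $\log z=+\infty$ and $\kappa=-\infty$ have opposite signs, so $G$ is a null event.
Thus $R^{\CCS}=0$ and $U_X^{\CCS}=I(T;X)$.
\end{proof}

\end{document}
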